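# Worst-Case Number of Optimal Policies on a Graph with Action-Dependent Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decision problem on a graph where each action has its own transmittance (discount factor), which is its probability of not triggering a restart. We ask how often the optimal policy can change when all restart probabilities are scaled down to zero together. For deterministic transitions and $n$ actions, the worst case is $2^{\Theta(\log^3 n)}$, and square mazes with positive costs attain it. This exceeds the $2^{\Theta(\log^2 n)}$ of parametric shortest paths, and cannot occur with a common transmittance.

With fixed transmittances and affinely varying costs, the worst-case number of policies needed is $2^{\Theta(\log^2 n)}$ for one parameter and $2^{\Theta(\log^3 n)}$ for two. For the long-run cost per step, $2^{\Theta(\log^2 n)}$ policies are needed in the worst case to serve all restart distributions. All results concern exactly optimal policies.

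## Introduction

The paper *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*, cited below as [RD], gives each action a transmittance. With that probability the action is carried out, and otherwise the agent restarts. Its maze experiments show that a policy which is optimal with restarts need not follow shortest paths ([RD, Section 4.2]). It also suggests moving the transmittances towards one, or changing the restart distribution, during the optimisation ([RD, Section 3.5]).

An algorithm doing so pursues a moving optimum. How many different optimal policies can lie on its way? We answer this question for graphs, the deterministic networks of [RD, Section 4].

**Contribution.** The table gives the logarithm of the worst-case number of policies needed, for graphs with at most $n$ actions. Our contribution is the middle column. The last column is there for comparison, and we claim no novelty for it.

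| What varies | Action-dependent transmittances | Common transmittance |
|---|---|---|
| Scale of the restart probabilities | $\Theta(\log^3 n)$ | $O(\log^2 n)$ |
| Costs, affinely in one parameter | $\Theta(\log^2 n)$ | $O(\log^2 n)$ |
| Costs, affinely in $d$ parameters, $2\le d\le\sqrt n$ | $\Theta(d\log^3 n)$ | $O(d\log^2 n)$ |
| Restart distribution, for the cost per step | $\Theta(\log^2 n)$ | $O(\log n)$ |

**Earlier work.** That finitely many intervals of discount factors suffice goes back to Blackwell (1962) and Smallwood (1966). Graphs with action-dependent discounts were studied by Post and Ye (2015), who bound the running time of the simplex method on them.

The closest counting results concern shortest paths with lengths affine in one parameter. There the worst case is $2^{\Theta(\log^2 n)}$ (Gusfield 1980; Carstensen 1983; Mulmuley and Shah 2001). Gajjar and Radhakrishnan (2019) prove that this order is attained on planar graphs, and that polynomial lengths of fixed degree do not raise it. They also give an upper bound $2^{O(\log^3 n)}$ for two affine parameters, without a matching lower bound.

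Paths whose edge maps are composed, rather than added, appear in Foschini, Hershberger and Suri (2014) and in Gajjar, Varma, Chatterjee and Radhakrishnan (2021). When the maps are fixed and affine and only their input varies, the former again obtain $2^{\Theta(\log^2 n)}$. We know of no earlier lower bound beyond this order for the families in the table.

**Methods, and their origin.** Our upper bounds double the length of walks, as do Gusfield (1980) and Lueker, Megiddo and Ramachandran (1990). They count cells through rounds of sign tests, as does Mulmuley (1999).

The main new step is the lower bound recursion of Lemma 8. The classical recursion multiplies the number of optimal paths by a polynomial at each level. Ours multiplies it by $2^{\Omega(\log^2 n)}$, by inserting a whole classical construction between two copies of the previous level.

**Scope.** The bounds match up to constant factors in the exponent. The examples use costs of very different magnitudes, and we claim nothing about typical instances or approximately optimal policies.

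**Organisation of the exposition.** Section 1 sets up the model. Section 2 treats the scaling of the restart probabilities, and Section 3 the costs and the restart distribution. Section 4 draws a consequence for parallel algorithms. The longer proofs are in the appendices. Logarithms are in base two, and constants in $O$, $\Omega$ and $\Theta$ bounds on counts are absolute.

## 1 Parameterised decision problems over a graph

We first recall the model, then define the quantity we count, and finally describe walks as affine maps.

### 1.1 Graphs, potentials and optimal policies

**Definition 1 (Graph).** A graph has a finite state space $S$ and, at each state $s$, a finite non-empty set of actions $A_s$. An action $a\in A_s$ has a destination $s\cdot a$, a real cost $C_a$ and a transmittance $\gamma_a$.

A target state has a single action, which is a loop of cost $0$ and transmittance $0$. All other actions satisfy $0<\gamma_a<1$. The size of the graph is its total number of actions $n\geq2$.

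The $N\times N$ maze has the cells of a square grid as states. One cell is the target, and from every other cell there is a move to each adjacent cell.

Policies are deterministic. The potential of a policy $\pi$ solves $V_\pi(s)=C_{\pi(s)}+\gamma_{\pi(s)}V_\pi(s\cdot\pi(s))$, and we write $V^*(s)=\min_\pi V_\pi(s)$. By Bellman's equation, the *slack*
$$C_a+\gamma_aV^*(s\cdot a)-V^*(s)$$
of an action $a\in A_s$ is non-negative, and vanishes for at least one action at each state. Actions with zero slack are called *tight*.

A restart distribution $\bar\mu$ has the non-target states as its support. Except in Section 3.2, a policy is optimal when it minimises $\sum_s\bar\mu(s)V_\pi(s)$. This holds if and only if it uses only tight actions, whatever $\bar\mu$ is (compare [RD, Lemma 22]).

**Definition 2 (Policy count).** Consider a family of problems with the same states, actions and destinations. Its policy count is the least size of a set of policies which contains an optimal policy for every member of the family.

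### 1.2 Walks as affine maps

**Definition 3 (Map of a walk, envelopes).** To a walk $P=a_1\cdots a_\ell$ we associate
$$f_P(y)=C_P+\gamma_Py,\qquad C_P=\sum_{j}\gamma_{a_1}\cdots\gamma_{a_{j-1}}C_{a_j},\qquad \gamma_P=\gamma_{a_1}\cdots\gamma_{a_\ell}.$$
We write $F^\ell_{sv}=\min_Pf_P$, the minimum being over the walks of length $\ell$ from $s$ to $v$. Pairs joined by no such walk are omitted from all formulae.

These envelopes are concave, non-decreasing and piecewise affine. They satisfy
$$F^{2\ell}_{sv}=\min_wF^\ell_{sw}\circ F^\ell_{wv},\qquad V^*(s)=\min_vF^\ell_{sv}(V^*(v)).\tag{1}$$

## 2 Switching off the restart

We state the main result in Section 2.1, together with the general upper bound. Section 2.2 contains the recursion behind the lower bound.

### 2.1 Number of changes of the optimal policy

Keep the costs fixed. Give each non-target action a restart rate $0<\kappa_a\le1$, and set
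$$\gamma_a(t)=1-t\kappa_a,\qquad 0<t<1.\tag{2}$$
As $t$ decreases to zero, all restart probabilities vanish in proportion.

**Theorem 4 (Switching off the restart).** The family (2) has the following properties.

1. For every graph of size $n$, the interval $(0,1)$ splits into at most $2^{O(\log^3n)}$ intervals, on each of which the set of optimal policies is constant. Single points count as intervals.
2. As $N\to\infty$, there are $N\times N$ mazes, with positive costs on all moves and suitable rates, whose policy count is at least $2^{(1/27-o(1))\log^3N}$.

A maze has size at most $4N^2$, so the two exponents have the same order. The second statement is proved in Section B.2. The first is a case of the next lemma, which also covers non-linear schedules.

**Lemma 5 (Upper bound for polynomial families).** Let the costs and transmittances of a graph of size $n$ be polynomials of degree at most $n$ in a parameter $x\in\mathcal D\subset\mathbb R^d$. Assume Definition 1 holds throughout $\mathcal D$, with the same targets, and that the non-target transmittances comprise at most $r\ge 1$ distinct polynomials. Then $\mathcal D$ splits into at most
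$$2^{O(d\,\min(r,\log n)\,\log^2n)}$$
cells, on each of which the set of tight actions is constant. If $d=1$ and $\mathcal D$ is an interval, the cells are intervals.

The proof is in Section A.2.

**Role of the dependence on the action.** For $r=1$ the exponent is $O(d\log^2n)$. Any example with the exponent of Theorem 4 must therefore use $\Omega(\log n)$ distinct restart rates.

### 2.2 A recursion for the lower bound

We first work in an auxiliary model, where costs are quadratic in a variable $u$ and the multiplicative factors are fixed.

**Definition 6 (Blocks, chains, labellings).** A block is a rectangle of the square lattice, possibly flat, with its edges directed east or north. A chain is a sequence of blocks, each starting at the north-east corner of the previous one. A route is a directed path from the first corner of the chain to the last. The rank of an edge is the number of edges preceding it on any route through it.

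A labelling gives each edge a cost $c_e(u)$, which is a polynomial of degree at most two, and a constant gain $g_e\in[3/4,5/4]$. We define $f_P(u,y)$ as in Definition 3, with gains in place of transmittances. The map of the labelled chain is $F(u,y)=\min_Pf_P(u,y)$, the minimum being over routes.

Since gains are positive, placing a chain with map $F'$ before a chain with map $F''$ gives the map $F'(u,F''(u,y))$.

The next lemma is the Carstensen–Mulmuley–Shah construction, made planar by Gajjar and Radhakrishnan. We need its pieces to be exact tangents to a parabola, so we prove this version in Section B.1.

**Lemma 7 (A block tangent to a parabola).** Let $m\ge1$, and let $G$ be the square block of side $L=(2^m-1)^2$. For every $R>0$ there are real numbers $\alpha_e,\beta_e$, and a set $\Xi\subset[1,\infty)$ of $2^{m^2}$ points more than $2R$ apart, with the following property. Write $\alpha_P,\beta_P$ for the sums along a route, and $h(x)=\min_P(\alpha_P+\beta_Px)$. Then
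$$x^2+h(x)=(x-\xi)^2\qquad\text{for }\xi\in\Xi,\ |x-\xi|\le R.$$
In particular, every route attaining $h(\xi)$ has $\beta_P=-2\xi$.

Define chains by letting $H_0$ be a single edge, and $H_{k+1}$ be the succession $H_k,G,H_k$.

**Lemma 8 (Multiplying the wells).** For all $k\ge0$, $R\ge1$ and $0<\eta\le1$, there are a labelling of $H_k$, and a set $U$ of $2^{km^2}$ real numbers more than $2R$ apart, such that
$$|F(u_0+z,y)-z^2-y|\le\eta\qquad\text{for }u_0\in U,\ |z|\le R,\ |y|\le R.$$

**Idea of the recursion.** The chain adds to its input $y$ a function of $u$ with a parabolic well at each point of $U$. Let $x$ be the position of $u$ within a well. One shifted copy of the chain produces the large signal $x/\varepsilon$. The block $G$, with gains close to one, reads this signal and adds $h(x)$. A second copy, shifted the other way, cancels the signal and completes the square $x^2+h(x)$. Every well is thereby split into $2^{m^2}$ wells of the same shape.

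*Proof.* For $k=0$, take the cost $u^2$, the gain $1$ and $U=\{0\}$. Assume the statement for $k$, and fix $R$ and $\eta$. Take $\Xi$ and $h$ from Lemma 7, and set
$$X=R+\max\Xi,\qquad Y=X^2+R+1,\qquad B=\max_{|x|\le X}|h(x)|.$$

*The middle block.* Label $G$ with costs $\alpha_e$ and gains $1+\varepsilon\beta_e$. This use of gains to simulate a parameter is that of Foschini, Hershberger and Suri (2014). For each route,
$$f_P(w)=\alpha_P+O(\varepsilon)+\big(1+\varepsilon\beta_P+O(\varepsilon^2)\big)w.$$
Substitute $w=x/\varepsilon+v$ and minimise over routes. We may then fix $0<\varepsilon<1$ so that the gains are admissible and the map $F_G$ of the block satisfies
$$|F_G(x/\varepsilon+v)-x/\varepsilon-v-h(x)|\le\eta/2\qquad\text{for }|x|\le X,\ |v|\le Y.\tag{3}$$

*The two copies.* Apply the induction hypothesis with precision $\eta/2$ and radius
$$R'=2(X/\varepsilon+Y+B+1)+1/\varepsilon.$$
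It gives a map $F$ and a set $U$. Replace every cost $c_e(u)$ by $\frac12c_e(u\pm1/\varepsilon)$, and subtract $1/(2\varepsilon^2)$ on the edges of rank zero. This gives two labellings of $H_k$, with maps
$$F_\pm(u,y)=\tfrac12F(u\pm1/\varepsilon,\,2y)-\tfrac1{2\varepsilon^2}.$$
For $u_0\in U$, $|x|\le X$ and $|y|\le R'/2$, they satisfy
$$|F_\pm(u_0+x,y)-(x^2/2\pm x/\varepsilon+y)|\le\eta/4.\tag{4}$$

*Composition.* Label $H_{k+1}$ so that its map is $F_-(u,F_G(F_+(u,y)))$. Let $u=u_0+x$ and $x=\xi+z$, with $u_0\in U$, $\xi\in\Xi$ and $|z|,|y|\le R$.

By (4), $F_+(u,y)=x/\varepsilon+v$, where $v$ is within $\eta/4$ of $x^2/2+y$. Thus $|v|\le Y$. By (3), the output of $G$ is within $3\eta/4$ of
$$x/\varepsilon+x^2/2+h(x)+y,$$
and its absolute value is at most $R'/2$. By (4) again, the final output is within $\eta$ of $x^2+h(x)+y=z^2+y$.

We take $U+\Xi$ as the new set. Since $R'\ge X$, these $2^{(k+1)m^2}$ points are more than $2R$ apart. ∎

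**The chain we use.** The width and height of $H_k$ are at most $2^k(L+1)\le2^k4^m$. Take $k=m$, $R=1$ and $\eta=1/4$, and write $\Phi(u)=F(u,0)$. We obtain a chain inside a square of side $8^m$, and a set $U$ of $2^{m^3}$ points more than $2$ apart, such that
$$\Phi(u_0)\le\tfrac14,\qquad\Phi(u_0\pm1)\ge\tfrac34\qquad\text{for }u_0\in U.\tag{5}$$

## 3 Varying the costs and the restart distribution

We now fix the transmittances. We first let the costs vary, and then apply the result to the restart distribution.

### 3.1 One cost parameter, or several

**Theorem 9 (Affine costs).** Consider graphs of size at most $n$, with fixed transmittances and costs affine in a parameter ranging over $\mathbb R^d$. The largest policy count is

1. $2^{\Theta(\log^2n)}$ for $d=1$;
2. $2^{\Theta(d\log^3n)}$ for $2\le d\le\sqrt n$.

The proof is in Section C.1.

**Why one parameter is different.** With one affine parameter, the optimal value of the remaining part of a walk is concave in that parameter. Two fixed beginnings can then exchange their order at most twice. With two parameters, we may restrict to a parabola. The costs become quadratic, concavity is lost, and Lemma 8 applies.

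### 3.2 The cost per step

Section A.4 of [RD] discusses a second objective, the long-run cost per step of the restarted process. Let $D_\pi$ be the potential of $\pi$ when every action, target loops included, costs one. It is the expected time to the next restart. By the renewal-reward theorem, the cost per step is
$$\mathcal C_{\bar\mu}(\pi)=\frac{\sum_s\bar\mu(s)V_\pi(s)}{\sum_s\bar\mu(s)D_\pi(s)}.$$
Its minimisers do depend on $\bar\mu$.

**Theorem 10 (Varying the restart distribution).** Fix a graph of size at most $n$, and consider the minimisation of $\mathcal C_{\bar\mu}$ as $\bar\mu$ ranges over all restart distributions. The largest possible policy count is $2^{\Theta(\log^2n)}$, and the lower bound holds with positive non-target costs. If the non-target actions share one transmittance, the count is $O(n^2)$.

The proof is in Section C.2. Although $\bar\mu$ has up to $|S|-1$ degrees of freedom, it acts on the optimal policies through a single real number.

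## 4 A consequence for parallel algorithms

A *sign-test algorithm* receives the costs and transmittances of a given graph. In each of $T$ rounds, it learns the signs of at most $q$ polynomials of degree at most $\Delta$ in these data, chosen in view of the earlier answers. It then outputs an optimal policy, determined by the answers.

**Corollary 11 (Rounds of sign tests).** Any sign-test algorithm for the $N\times N$ maze of Theorem 4, valid for all costs and transmittances, satisfies
$$T\log(2q\Delta+1)\ge(1/27-o(1))\log^3N.$$

*Proof.* We follow Mulmuley's (1999) argument. Along (2), each tested polynomial has degree at most $\Delta$ in $t$. A round therefore cuts each interval into at most $2q\Delta+1$ intervals with constant answers. The algorithm has at most $(2q\Delta+1)^T$ outputs along the family, and Theorem 4 applies. ∎

**Sharpness.** The proof of Lemma 5 is itself a sign-test algorithm, with $T=O(\log N)$ and polynomial $\Delta$. It uses $q=N^{O(\log N)}$ tests per round, and the corollary shows that this order is necessary for such $T$ and $\Delta$.

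With polynomial $q$ and $\Delta$, action-dependent transmittances require $\Omega(\log^2N)$ rounds. For a common transmittance, the same algorithm needs only $O(\log N)$ rounds with polynomial $q$ and $\Delta$.

**Remaining questions.** We have not determined the constants in the exponents, nor whether the dependence on $r$ in Lemma 5 is sharp between its extreme cases.

## A Proofs for the upper bound, Section 2.1

### A.1 From walks to tight actions

We use the following bound (Warren 1968; Pollack and Roy 1993). A family of $q\ge 1$ real polynomials in $d$ variables, of degree at most $\Delta\ge1$, takes at most $(22q\Delta)^d$ sign vectors in $\{-,0,+\}^q$. When $d=1$, their roots cut an interval into at most $2q\Delta+1$ intervals with constant signs.

A *round* refines each current cell according to the signs of a family of polynomials, which may depend on the cell. Nothing in this appendix uses the fact that target loops have zero cost.

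Call a walk $P$ from $s$ to $v$ *optimal* if $f_P(V^*(v))=V^*(s)$.

**Lemma 12 (Two final rounds).** In the setting of Lemma 5, consider a cell and a fixed list of $q$ walks of length at least $n$. Assume that, at every parameter of the cell, the list contains an optimal walk from each state. Then two rounds, each with at most $q^2+n$ polynomials of degree at most $4n^2$, make the set of tight actions constant on each new cell.

*Proof.* A listed walk $P$ from $s$ repeats a state. Stop it at its first repetition, so that it consists of a stem $P_1$ and a cycle $P_2$. Some policy follows them, and its potential at $s$ is
$$\operatorname{val}(P)=C_{P_1}+\gamma_{P_1}\frac{C_{P_2}}{1-\gamma_{P_2}}\ge V^*(s).$$

By telescoping, $f_P(V^*(v))-V^*(s)$ is the sum of the slacks along $P$, each weighted by the product of the preceding transmittances. These weights are positive until a target is reached, and target loops are always tight. An optimal walk thus uses only tight actions, and has $\operatorname{val}(P)=V^*(s)$.

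It follows that $V^*(s)$ is the least value of a listed walk from $s$. Each value is a ratio of polynomials of degree at most $n^2$, with positive denominator. The first round compares all pairs of values, after which each $V^*(s)$ is a fixed such ratio on each cell. The second round tests the numerators of the $n$ slacks. ∎

### A.2 Proof of Lemma 5

**Number of pieces of the envelopes.** Fix the parameter, and let $M_\ell$ be the largest number of affine pieces of an $F^\ell_{sv}$. We have $M_1\le n$.

A composition of two non-decreasing piecewise affine functions has at most the sum of their numbers of pieces. The same holds for a minimum of concave piecewise affine functions. Hence (1) gives $M_{2\ell}\le2nM_\ell$, and $M_{2^k}\le(2n)^{k+1}$.

Moreover, distinct pieces have distinct slopes. A non-zero slope is determined by how often the walk uses each of the $r$ transmittances, so $M_\ell\le(\ell+1)^r+1$.

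Let $k_0=\lceil\log n\rceil$. For all $k\le k_0$ and all parameters, we therefore have $M_{2^k}\le M$, where
$$\log M=O(\min(r,\log n)\log n).$$

**Doubling.** After $k\le k_0$ rounds, each cell will carry a list of at most $n^2M$ walks of length $2^k$. Throughout the cell, every $F^{2^k}_{sv}$ will be the minimum of the maps of the listed walks from $s$ to $v$. For $k=0$, we list all actions.

Given such a list, form all concatenations of two listed walks. By (1), they attain the envelopes of length $2^{k+1}$. For given endpoints, the pieces of the envelope correspond to the vertices of the lower convex hull of the points $(\gamma_P,C_P)$. These vertices are determined by the signs of
$$\gamma_P-\gamma_Q,\qquad C_P-C_Q,\qquad \det\begin{pmatrix}1&\gamma_P&C_P\\1&\gamma_Q&C_Q\\1&\gamma_{Q'}&C_{Q'}\end{pmatrix}.$$
There are at most $3(n^2M)^6$ such polynomials, of degree at most $4n^2$. We test them all in one round. On each new cell we keep one walk per vertex, which gives the next list.

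**Conclusion.** After $k_0$ rounds, (1) shows that each list contains an optimal walk from every state, so Lemma 12 applies. There are $k_0+2$ rounds in all, and each multiplies the number of cells by at most $(nM)^{O(d)}$. ∎

## B Proofs for the lower bound, Section 2.2

### B.1 Proof of Lemma 7

A *staircase* of length $L$ is an integer sequence $P=(i_0,\dots,i_L)$ with increments in $\{0,1\}$. Its *word* is its sequence of increments.

**Lemma 13 (Weights on staircases).** Let $b\ge1$ and $m,W\ge0$ be integers, and $L=(2^m-1)b$. There are a set $\Xi\subset[1,\infty)$ of $(b+1)^m$ points, a word $\mathrm w(\xi)$ for each of them, and a function $E(P;x,\sigma)$ on staircases of length $L$, with the following properties.

1. $E-x^2$ is a sum of terms, each depending on $P$ only through one $i_j$ or one pair $(i_j,i_{j+1})$. Each term is polynomial in $(x,\sigma)$ and affine in $x$.
2. If $P$ has word $\mathrm w(\xi)$, then $E(P;x,\sigma)=(x-\xi-\sigma i_0)^2$.
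3. If $P$ has any other word and $|i_0|\le W$, then $E(P;\xi,0)>0$.

*Proof.* For $m=0$, take $\Xi=\{1\}$ and $E=(x-1-\sigma i_0)^2$. For the step, take $E$ and $\Xi$ at level $m$, with $W+L+b$ in place of $W$. Cut a staircase $P$ of length $L'=2L+b$ into three parts:

- its beginning $P'=(i_0,\dots,i_L)$;
- a link of $b$ steps, with increments $\nu_1,\dots,\nu_b$;
- its mirrored end $P''=(i_{L'-j}+j-L)_{0\le j\le L}$, which is again a staircase.

The words of the three parts determine the word of $P$, and conversely. Let $p'$ and $p''$ be the initial values of $P'$ and $P''$. If $|i_0|\le W$, both are at most $W+L+b$ in absolute value. Set
$$\rho=\sum_j\nu_j,\qquad J=\sum_j(2j-1)\nu_j.$$
Then $J\ge\rho^2$, with equality only for the link $1^\rho0^{b-\rho}$. For $\delta>0$, define
$$\begin{aligned}E'(P;x,\sigma)={}&\tfrac12E(P';x,2\sigma-2\delta)+\tfrac12E(P'';x,2\delta)\\&-(\delta-\sigma)(2\delta-\sigma)p'^2-\delta(2\delta-\sigma)p''^2+\delta(\delta-\sigma)J.\end{aligned}$$
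This function has property 1.

Suppose $P'$ and $P''$ both have word $\mathrm w(\xi)$. They end at $i_L$ and $i_{L+b}$ respectively, so $p''=p'+\rho$. By property 2, the first line of $E'$ equals
$$(x-\xi-\delta\rho-\sigma p')^2+\big((\delta-\sigma)p'+\delta p''\big)^2.$$
Expanding the second square with $2p'p''=p'^2+p''^2-\rho^2$ gives
$$E'(P;x,\sigma)=(x-\xi-\delta\rho-\sigma p')^2+\delta(\delta-\sigma)(J-\rho^2).\tag{6}$$

Take as new points the numbers $\xi+\delta\rho$, for $\xi\in\Xi$ and $0\le\rho\le b$. They are distinct for small $\delta$. To such a point, assign the word whose three parts are $\mathrm w(\xi)$, $1^\rho0^{b-\rho}$ and $\mathrm w(\xi)$. Property 2 follows from (6).

For property 3, let $x=\xi+\delta\rho_0$, $\sigma=0$ and $|i_0|\le W$. If $P'$ and $P''$ both have word $\mathrm w(\xi)$, then (6) gives
$$E'=\delta^2\big((\rho_0-\rho)^2+J-\rho^2\big),$$
which vanishes only for the assigned link. Otherwise, as $\delta\to0$, $E'$ tends to
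$$\tfrac12E(P';\xi,0)+\tfrac12E(P'';\xi,0)>0.$$
There are finitely many cases, so one small $\delta$ serves for all of them. ∎

*Proof of Lemma 7.* Take $b=2^m-1$ and $W=0$. The heights visited during the first $L$ steps of a route of $G$ form an arbitrary staircase with $i_0=0$. Put the terms of $E(P;x,0)-x^2$ on the corresponding edges, attaching each one-vertex term to an adjacent step. Give weight zero to the edges of rank at least $L$.

By properties 2 and 3 and continuity, $x^2+h(x)=(x-\xi)^2$ near each $\xi\in\Xi$. Multiplying $\Xi$ and the $\beta_e$ by a large number $c$, and the $\alpha_e$ by $c^2$, gives the required radius and separation.

Finally, a line which lies above $h$ and touches it at $\xi$ has slope $h'(\xi)=-2\xi$. ∎

### B.2 Proof of the second statement of Theorem 4

Let $m$ be the largest integer with $3\cdot8^m+5\le N$, and take the labelled chain satisfying (5). Dilate it by three and place it in the maze, with its first corner at a cell $s_0$. From its last corner, add a tail of four moves east, ending at the target. A route followed by the tail has at most $2N$ moves.

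For a small $\delta>0$, write $t=\frac12+\delta u$ and $\theta=1-t$. The variable $u$ ranges over a fixed compact interval containing all the points $u_0\pm1$. Estimates as $\delta\to0$ are uniform on that interval.

**Producing the quadratic costs.** An edge $e$ of rank $j$ has become three moves. Give them the rates
$$1,\qquad1,\qquad2-\tfrac32g_e\in[\tfrac18,\tfrac78].$$
The product of their transmittances is $\frac3{16}g_e(1+O(\delta))$. Give them provisional costs $p_0,p_1,p_2$, defined by the polynomial identity
$$p_0+p_1\theta+p_2\theta^2=(16/3)^jc_e(u).$$
This is possible because $u$ is an affine function of $\theta$. These costs do not depend on $t$, and they are $O(\delta^{-2})$. The provisional cost of a route $P$ is $f_P(u,0)+O(\delta)$.

**Making the costs positive.** Let $K=\delta^{-5/2}$, and add $K\kappa_a$ to the cost of each of these moves. For small $\delta$, the costs are now positive. Since $\kappa_a=(1-\gamma_a)/t$, the additions along a route telescope to $K(1-\gamma_P)/t$.

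Give the four tail moves rate $1$ and costs $4K/3,\ \delta,\ \delta,\ 16K/3$. The functions $\frac43+\frac{16}3\theta^3$ and $1/(1-\theta)$ agree to second order at $\theta=\frac12$. The cost of the tail is therefore
$$K/t+O(K\delta^3)+O(\delta)=K/t+o(1).$$
The total cost of $P$ followed by the tail is
$$Q_P(t)=K/t+f_P(u,0)+o(1).$$
Fix $\delta$ so that this error is less than $1/4$ in absolute value, and so that $t$ stays in $[\frac14,\frac34]$.

**The other moves.** Give all remaining moves rate $1$ and a common cost $K'$. Starting from $s_0$, a policy either follows a route and the tail, or uses one of these moves within $2N$ steps. In the second case it pays at least $4^{-2N}K'$. For large $K'$, every optimal policy thus follows a route and the tail, and $V_t^*(s_0)=\min_PQ_P(t)$ on our range of $t$.

**Counting.** By (5), the continuous function $V^*_t(s_0)-K/t-\frac12$ has at least $2\cdot2^{m^3}$ zeros. A route which is optimal at such a zero makes it a root of
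$$tQ_P(t)-K-t/2.$$
This polynomial has degree at most $2N$, and is non-zero because it equals $-K$ at $t=0$. Each policy therefore serves at most $2N$ of the zeros, and the policy count is at least $2^{m^3}/N$. We conclude with $m=\frac13\log N-O(1)$. ∎

## C Proofs for the costs and the restart distribution, Section 3

### C.1 Proof of Theorem 9

**Upper bound for one parameter.** Call the parameter $\lambda$. The argument allows target loops to have affine costs as well.

Let $\phi:\mathbb R\to\mathbb R$ be concave. For two walks $P$ and $Q$, the difference
$$f_P(\lambda,\phi(\lambda))-f_Q(\lambda,\phi(\lambda))$$
is an affine function plus $(\gamma_P-\gamma_Q)\phi$, hence is convex or concave. Two cuts of the line suffice to make it non-negative, or non-positive, throughout each resulting interval. Given at most $n$ walks, any interval can thus be cut into at most $n^2$ intervals, on each of which one walk is minimal throughout.

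Let $Z_k$ be the least number such that, for all $s,v$ and *every* concave $\phi$, the line can be cut into at most $Z_k$ intervals on each of which one walk attains $F^{2^k}_{sv}(\lambda,\phi(\lambda))$. We have just shown that $Z_0\le n^2$.

For each midpoint $w$, the function $\phi_w(\lambda)=F^{2^k}_{wv}(\lambda,\phi(\lambda))$ is again concave, since transmittances are non-negative. Use the definition of $Z_k$ from $w$ to $v$ with $\phi$, and from $s$ to $w$ with $\phi_w$. Superposing the cuts for all $w$ gives at most $2nZ_k$ intervals. On each of them there is one fixed candidate walk per midpoint, so
$$Z_{k+1}\le2n^3Z_k.$$

Take $k=\lceil\log n\rceil$ and $\phi(\lambda)=V^*_\lambda(v)$, which is a minimum of affine functions. Superposing the cuts for all pairs $(s,v)$ gives $2^{O(\log^2n)}$ intervals. By (1), each carries a list of at most $n^2$ walks containing an optimal walk from every state. Lemma 12 concludes, at the price of a polynomial factor.

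**Lower bound for one parameter.** Take the block of Lemma 7, with its last corner as target. Give an edge of rank $j$ the transmittance $1/2$ and the cost $2^j(\alpha_e+\beta_e\lambda)$. A route which is optimal at $\lambda=\xi$ has $\beta_P=-2\xi$. This requires $2^{m^2}$ policies, in a graph of size $O(16^m)$.

**Several parameters.** The upper bound is Lemma 5.

For the lower bound, take the chain satisfying (5), with its last corner as target. Give an edge of rank $j$ the transmittance $g_e/2$ and the cost $2^jc_e(u)$, where $u^2$ is replaced by a second parameter $u'$. The costs are affine in $(u,u')$. On the parabola $u'=u^2$, the optimal potential of the first corner is $\Phi(u)$.

Choose $c\in(\frac14,\frac34)$ such that no route has cost identically $c$ on the parabola. By (5), we may select $2\cdot2^{m^3}$ solutions of $\Phi(u)=c$. The cost of a route is quadratic in $u$, so it is optimal at no more than two of them.

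Now take $d'=\lfloor d/2\rfloor$ disjoint copies, with independent pairs of parameters. Among the $(2\cdot2^{m^3})^{d'}$ tuples of selected solutions, a policy serves at most $2^{d'}$. The policy count is thus at least $2^{d'm^3}$. The size is $O(d\,64^m)$, and $d\le\sqrt n$ allows $m=\Omega(\log n)$. ∎

### C.2 Proof of Theorem 10

**Reduction to one parameter.** We use the device of Dinkelbach (1967). Let $\lambda(\bar\mu)=\min_\pi\mathcal C_{\bar\mu}(\pi)$. For every policy,
$$\sum_s\bar\mu(s)\big(V_\pi(s)-\lambda(\bar\mu)D_\pi(s)\big)\ge0,$$
with equality exactly for the minimisers of $\mathcal C_{\bar\mu}$.

Now $V_\pi-\lambda D_\pi$ is the potential for the costs $C_a-\lambda$, target loops included. The minimisers are therefore the policies which use only tight actions for these costs, at $\lambda=\lambda(\bar\mu)$. Section C.1 gives the upper bound.

**Common transmittance.** Here we count slopes, as do Karp and Orlin (1981). The number $D_\pi(s)$ depends only on the number of moves, possibly infinite, that $\pi$ takes from $s$ to a target. It has at most $|S|+1$ values. Each optimal potential for the costs $C_a-\lambda$ thus has at most $|S|$ breakpoints in $\lambda$.

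Between consecutive breakpoints of all these potentials, each slack is affine and non-negative, so it is either identically zero or positive. There are therefore $O(n^2)$ sets of tight actions.

**Lower bound.** Take the block of Lemma 7, with its last corner as target, and let $\ell=2L$. Adding a constant to all the $\alpha_e$, we may assume they are positive, without changing the minimising routes. Give an edge of rank $j$ the cost $\varepsilon2^j\alpha_e$ and the transmittance
$$\tfrac12(1-\varepsilon\beta_e/w_j),\qquad w_j=\sum_{i=j+1}^{\ell}2^{-i}.$$
Write $D_0=\sum_{i=0}^\ell2^{-i}$. A policy following the route $P$ has, at the first corner,
$$V_\pi-\lambda D_\pi=-\lambda D_0+\varepsilon(\alpha_P+\beta_P\lambda)+O(\varepsilon^2).$$
For small $\varepsilon$, a route which is optimal at $\lambda=\xi\in\Xi$ therefore has $\beta_P=-2\xi$. The points of $\Xi$ require distinct policies.

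It remains to realise each $\xi$ by a restart distribution. Add two states, each with a single action to the target, of transmittance $1/2$. Give these actions the costs $1$ and $3\max\Xi$. As $\bar\mu$ concentrates on the first or the second new state, $\lambda(\bar\mu)$ tends to $2/3$ or to $2\max\Xi$ respectively.

The function $\lambda(\bar\mu)$ is continuous on the convex set of restart distributions, so it takes every value in $\Xi$. We obtain a policy count of at least $2^{m^2}$, in a graph of size $O(16^m)$. ∎

## References

[RD] *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*.

Blackwell, D. (1962). Discrete dynamic programming. *Annals of Mathematical Statistics* 33.

Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science* 13.

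Foschini, L., J. Hershberger and S. Suri (2014). On the complexity of time-dependent shortest paths. *Algorithmica* 68.

Gajjar, K. and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. *FOCS*. arXiv:1811.05115.

Gajjar, K., G. Varma, P. Chatterjee and J. Radhakrishnan (2021). Generalized parametric path problems. *UAI*.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley.

Karp, R. M. and J. B. Orlin (1981). Parametric shortest path algorithms with an application to cyclic staffing. *Discrete Applied Mathematics* 3.

Lueker, G. S., N. Megiddo and V. Ramachandran (1990). Linear programming with two variables per inequality in poly-log time. *SIAM Journal on Computing* 19.

Mulmuley, K. (1999). Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing* 28.

Mulmuley, K. and P. Shah (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63.

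Pollack, R. and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *Mathematika* 40.

Post, I. and Y. Ye (2015). The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research* 40.

Smallwood, R. D. (1966). Optimum policy regions for Markov processes with discounting. *Operations Research* 14.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133.
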